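# Horizon-independent relaxations and discretizations for the time-indexed pooling problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The time-indexed pooling problem schedules storage and blending in a network of tanks over $T$ periods. An error made in one period stays in the tanks, which suggests that a discretization must be refined as $T$ grows. We prove that this is unnecessary for flows. Consider $w$ tanks of capacity $u$, a set $K$ of specifications, and a grid of mesh $u/n$ containing the initial inventories, where $n$ is of order $w^4\varepsilon^{-2}\log(w|K|/\varepsilon)$. Every feasible schedule, of any length, can be moved onto this grid. Mass balance, blending equations and on/off decisions remain exact, and every other constraint is violated by at most $\varepsilon u$. No such grid exists for concentrations or proportions. For a fixed plant and tolerance, we obtain a linear program of size linear in $T$ that returns such a schedule, at a cost exceeding the optimum by at most $\varepsilon u$ times the 1-norm of the cost vector. If flows and pool inventories are semicontinuous and the volume data lie on a fine enough grid, only the specifications need a tolerance and the linear program gives a lower bound. With no tolerance, for one fixed network with two pools and one specification, it is undecidable from the initial concentrations whether some horizon admits a profitable schedule.

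**Keywords** Pooling problem · Multiperiod blending · Discretization · Randomized rounding · Undecidability

## 1 Introduction

In the pooling problem, raw materials of known quality are mixed in intermediate tanks and then blended into products that must meet given specifications (Haverly, 1978). A refinery or a terminal makes these decisions repeatedly, and what remains in a tank at the end of one period enters the blends of the next. This leads to the time-indexed pooling problem of Gupte et al. (2017, §2.4.1) and to the related blend scheduling models of Kolodziej et al. (2013) and Beach et al. (2020).

The static problem is strongly NP-hard (Alfaki and Haugland, 2013). Its standard bound is the *pq*-relaxation (Tawarmalani and Sahinidis, 2002), whose worst case was determined for standard networks by Dey and Gupte (2015). Less is known once time is added. Gupte et al. (2017) found that their *pq*-formulation became too large, and they compared discretizations of flows, proportions and concentrations experimentally. Discretizing flows gave good solutions on five of their seven time-indexed instances, while the other two choices mostly gave none. They also discussed how the error of a piecewise linear relaxation depends on the number of pieces. To our knowledge, none of these schemes has a guarantee that is uniform in the horizon.

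The closest general result is due to Bienstock and Muñoz (2018), who approximate polynomial programs of bounded treewidth by linear programs (LPs) of linear size. Their solutions may violate every constraint slightly, including the balance and blending equations. Summing these violations over time calls for a mesh of order $\varepsilon/T$, and thus an LP of size $T^c$ with $c$ growing with the numbers of tanks and specifications. The rounding bounds of mixed integer optimal control contain a factor exponential in the horizon (Sager et al., 2012).

Our main result, Theorem 4.1, is that a tolerance $\varepsilon$ on volumes and specifications is met by a flow grid that does not depend on the horizon. It assumes no minimum batch size, minimum inventory or rate of mixing, and it allows two-way transfers between tanks. The paper has four parts. In §2 we state the model and show that the exact problem is undecidable when the horizon is free. In §3 we bound the propagation of errors, and deduce that piecewise linear relaxations are accurate uniformly in $T$ when flows are semicontinuous. The main result is proved in §4, together with examples showing its limits. In §5 we construct, for a fixed plant and tolerance, an LP of size linear in $T$, and show that a tolerance restores decidability.

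*Notation* Logarithms are to base 2 unless written $\ln$. The $j$th unit vector is $\mathbf 1_j$, and $\mathbf 1_0=\mathbf 0$. We put $K_0=K\cup\{0\}$, where specification $0$ has concentration $1$ in every material and therefore measures volume.

## 2 Problem formulation

### 2.1 Concentration model

Let $G=(N,A)$ be a simple directed graph with inputs $I$, pools $L$ and outputs $J$, where $A\subseteq(I\cup L)\times(L\cup J)$. Every node is a tank, and $w=|N|$. Concentrations and their limits are scaled to $[0,1]$.

The volumes in period $t$ are the flows $y_{ijt}$, the closing inventories $s_{it}$, the supplies $a_{it}$ (zero for $i\notin I$) and the sales $d_{it}$ (zero for $i\notin J$). We collect them in a vector $x_t\ge\mathbf 0$. The concentration of specification $k$ at an input or pool $i$ is $p_{ikt}$, which equals a given $\lambda_{ik}$ if $i\in I$. Initial inventories and concentrations are given. Discrete decisions are represented by a *mode* $\zeta_t$ from a finite set $Z$, with $\zeta_0$ given. The constraints are

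$$f_{it}:=s_{i,t-1}+a_{it}+\sum_h y_{hit}=s_{it}+d_{it}+\sum_j y_{ijt}\qquad \forall i\in N,\tag{1}$$

$$p_{lk,t-1}s_{l,t-1}+\sum_h p_{hkt}y_{hlt}=p_{lkt}s_{lt}+\sum_j p_{lkt}y_{ljt}\qquad\forall l\in L,\ k\in K,\tag{2}$$

$$x^{\min}_t(\zeta_t)\le x_t\le x^{\max}_t(\zeta_t),\qquad f_{it}\le u\quad\forall i\in N,\tag{3}$$

$$\mu^{\min}_{jkt}\sum_h y_{hjt}\le\sum_h p_{hkt}y_{hjt}\le\mu^{\max}_{jkt}\sum_h y_{hjt}\qquad\forall j\in J,\ k\in K.\tag{4}$$

We minimize $\sum_{t=1}^T\big(c_t^\top x_t+g_t(\zeta_{t-1},\zeta_t)\big)$, where $g_t=+\infty$ forbids a change of mode. The optimal value is $z_T^*$. An arc is *open* in a mode if its upper bound is positive. The graph $G$ may have cycles, but we assume that the open arcs of each mode form an acyclic graph.

This covers the model of Gupte et al. (2017) when storage at inputs and outputs is finite. There a mode records the open arcs and the status of the pool contracts, and no pool may receive and send in the same period.

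**Definition 2.1** A *schedule* is a pair $(x,\zeta)$ of finite cost that satisfies (1) and in which every volume with upper bound zero is zero. Its concentrations are those determined by (2). It is *volume-exact* if it satisfies (3), and *feasible* if it satisfies (3) and (4). It is *$\varepsilon$-feasible* if it violates each inequality in (3) and (4) by at most $\varepsilon u$.

An $\varepsilon$-feasible schedule can therefore be carried out physically. No tolerance is granted in (1) or (2).

### 2.2 Transfer sequences

It is convenient to move material one step at a time. Number the tanks $1,\dots,w$ and let $0$ denote the outside. A *transfer sequence* is a finite list of steps, starting from empty tanks. Step $r$ moves an amount $y_r\ge0$ from $i_r$ to $j_r\neq i_r$, and a step with $y_r=0$ is void. The other steps are of two kinds.

- A *load* has $i_r=0$ and brings material with given concentrations $\lambda_{rk}\in[0,1]$.
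- An *outflow* has $i_r\ne0$. It leaves a volume $\bar y_r\ge0$ in tank $i_r$, and it moves the fraction $\varphi_r=y_r/(y_r+\bar y_r)$ of everything in that tank.

For $k\in K_0$, let $v_{ik}^r$ be the amount of specification $k$ in tank $i$ after step $r$. We call it a *content*, and we write $v_k^r=(v^r_{ik})_{i=1}^w$. Then

$$v_k^r=M_rv_k^{r-1}\ \text{ at an outflow},\qquad v_k^r=v_k^{r-1}+\lambda_{rk}y_r\mathbf 1_{j_r}\ \text{ at a load},\tag{5}$$

where $M_rv=v+\varphi_rv_{i_r}(\mathbf 1_{j_r}-\mathbf 1_{i_r})$. At all other steps we let $M_r$ be the identity. Let $\Psi_k^{a,b}(V)$ be the result of applying (5) for $r=a+1,\dots,b$ to an arbitrary vector $V$. This map is affine, monotone and nonexpansive in the 1-norm.

Given a vector $h=h^b$, define $h^{r-1}=M_r^\top h^r$ and set $h^r_0=0$. Thus an outflow replaces $h_{i_r}$ by $(1-\varphi_r)h_{i_r}+\varphi_rh_{j_r}$, and nothing else changes. We have

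$$\langle h^b,\Psi_k^{a,b}(V)\rangle=\langle h^a,V\rangle+\Lambda_k^{a,b}(h),\qquad\Lambda_k^{a,b}(h):=\sum_{\text{loads } r\in(a,b]}\lambda_{rk}y_rh^r_{j_r}.\tag{6}$$

A schedule gives a transfer sequence as follows. First load the initial inventories. In each period, load the supplies, process the open arcs in a topological order of their tails, and send the sales outside. Every tank receives all its inflows before it sends anything, so (5) reproduces (2). Conversely, any transfer sequence with these same steps and initial loads defines a schedule.

**Observation 2.1** *If all contents in the sequence, including the volumes, change by at most $\alpha u$, then each entry of $x$ and each $f_{it}$ changes by at most $2\alpha u$, and the slack of each inequality in (4) changes by at most $4\alpha u$.*

Indeed, each of these volumes, and each sum in (4), is a content or a difference of two contents of one tank.

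We also use the *pool sequence* of a schedule. Its tanks are the pools alone, flows from inputs are loads, and flows to outputs go outside.

### 2.3 Computational complexity

Gupte et al. (2017, Remark 2.2) asked how hard it is to recognize that a static instance has optimal value zero. With time and a free horizon, the corresponding question is undecidable. We encode words by radix expansions, as in the theory of probabilistic automata (Paz, 1971).

**Theorem 2.1** *There is a fixed acyclic network with two pools, one specification and fixed time-independent data for which the following is undecidable: given rational initial concentrations of the two pools, is $z_T^*<0$ for some $T$?*

*Proof* We use the following form of Post's correspondence problem. There are fixed pairs $(\alpha_i,\beta_i)$, $i=1,\dots,m$, of nonempty words over $\{1,2\}$ such that, given another pair $(\alpha_0,\beta_0)$, it is undecidable whether

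$$\alpha_0\alpha_{i_1}\cdots\alpha_{i_r}=\beta_0\beta_{i_1}\cdots\beta_{i_r}$$

for some $r\ge0$ and $i_1,\dots,i_r\ge1$. This is the textbook reduction (Hopcroft and Ullman, 1979, §8.5) applied to a universal machine, with letters coded by words of equal length.

Let $[\alpha]$ be the ternary fraction whose digits are the letters of $\alpha$ in reverse order. The map $\alpha\mapsto[\alpha]$ is injective, $[\alpha]\le1-3^{-|\alpha|}$, and $[\alpha\alpha']=3^{-|\alpha'|}[\alpha]+[\alpha']$. Put $\eta=1/20$, $b_i=1-3^{-|\alpha_i|}$ and $b_i'=1-3^{-|\beta_i|}$.

Pools 1 and 2 have capacity 1 and start full, with concentrations $\eta[\alpha_0]$ and $1-\eta[\beta_0]$. A pool cannot receive and send in the same period. Every arc carries either nothing or a fixed batch, and $u=6$. For each $i\ge1$ we create three nodes.

- An input with concentration $\eta[\alpha_i]/b_i$, supply $b_i$ per period and no storage. It has arcs with batch $b_i$ to pool 1 and to $D_i$.
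- An input with concentration $1-\eta[\beta_i]/b_i'$, supply $b_i'$ per period and no storage. It has arcs with batch $b'_i$ to pool 2 and to $D_i$.
- An output $D_i$, initially empty, whose demand per period and storage capacity are both $b_i+b_i'$. It also has an arc with batch $b_i$ from pool 1 and an arc with batch $b_i'$ from pool 2. It accepts concentrations within $\eta$ of $m_i=b_i'/(b_i+b_i')$.

A last output $O$ has no demand, storage capacity 2, and an arc with batch 1 from each pool. It accepts only the concentration $1/2$. These two arcs cost $-1$ per unit, and all other costs are zero.

In any period, $D_i$ receives $e$ batches $b_i$ with concentration in $[0,\eta]$ and $e'$ batches $b_i'$ with concentration in $[1-\eta,1]$, where $e,e'\in\{0,1,2\}$. If it receives anything, the blend is within $\eta$ of $e'b_i'/(eb_i+e'b_i')$. Since $m_i\in[2/5,3/5]$, this ratio differs from $m_i$ by at least $3/20>2\eta$ when $e\neq e'$. So the specification holds exactly when $e=e'$. There are three possibilities:

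- $e=1$: pair $i$ leaves the pools untouched.
- $e=2$: it drains $b_i$ and $b_i'$ from the pools, and the storage of $D_i$ goes from empty to full.
- $e=0$: it refills the pools with these amounts from its inputs, and the storage of $D_i$ goes from full to empty.

Until $O$ is used, pool 1 holds $1-\sum b_i$, summed over the full $D_i$. As $b_i>1/2$, at most one $D_i$ is full. Hence drains and refills alternate, and each refill has the index of the preceding drain. After the refills $i_1,\dots,i_r$, the concentrations are $\eta[\alpha_0\alpha_{i_1}\cdots\alpha_{i_r}]$ and $1-\eta[\beta_0\beta_{i_1}\cdots\beta_{i_r}]$. Every index sequence can be realized in this way. The first delivery to $O$ needs both pools to be full and their concentrations to sum to 1, which happens exactly when the two words agree. □

## 3 Piecewise linear relaxations

### 3.1 Propagation of errors

An error in the content moved by outflow $r$ affects a later measurement $h$ in proportion to $|h^r_{i_r}-h^r_{j_r}|$. Conservation of volume limits the sum of these differences. The next lemma is a weighted version, with inflow and outflow, of the weight lemma of Braverman et al. (2014) for regular branching programs; see also Meka et al. (2018).

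**Lemma 3.1** *Suppose that the total volume in the tanks is at most $W$ after each of the steps $a,\dots,b$. For every $h^b\ge\mathbf 0$,*

$$\sum_{\text{outflows } r\in(a,b]}y_r\bar y_r\,|h^r_{i_r}-h^r_{j_r}|\le2W\langle h^b,v_0^b\rangle,\qquad\sum_{\text{loads } r\in(a,b]}y_rh^r_{j_r}\le\langle h^b,v_0^b\rangle.$$

*Proof* The second inequality follows from (6) with $k=0$. For the first, let

$$\Phi^r=\sum_{i,j=1}^wv_{i0}^rv_{j0}^r\min\{h_i^r,h_j^r\}.$$

View this as a sum over pairs of masses placed at the points $h_i^r$. Adding a mass at $0$ does not change it.

Going backwards through an outflow merges a mass $\bar y_r$ at $h^r_{i_r}$ and a mass $y_r$ at $h^r_{j_r}$ into their barycenter. The terms pairing these two masses with any other mass do not decrease, because $\min\{\cdot,c\}$ is concave. The terms among the two increase by exactly $y_r\bar y_r|h^r_{i_r}-h^r_{j_r}|$. So $\Phi^{r-1}-\Phi^r$ is at least this quantity.

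At a load, $\Phi^r-\Phi^{r-1}\le2Wy_rh^r_{j_r}$. Also $\Phi^a\le W\langle h^a,v_0^a\rangle$ and $\Phi^b\ge0$. Sum over $r$ and apply (6). □

**Proposition 3.1** *Consider a transfer sequence with total volume at most $W$, in which $y_r+\bar y_r\ge\ell$ at every outflow with $\bar y_r>0$. Fix $k$, and let $\tilde v^r$ follow (5) with the following errors. At an outflow, the content taken from $i_r$ and given to $j_r$ differs from $\varphi_r\tilde v^{r-1}_{i_r}$ by at most $\kappa y_r\bar y_r/(y_r+\bar y_r)$. At a load, the content added differs from $\lambda_{rk}y_r$ by at most $\kappa y_r$. Then for all $i$ and $b$,*

$$|\tilde v_i^b-v_{ik}^b|\le\kappa\,(2W/\ell+1)\,v_{i0}^b.$$

*Proof* Take $h^b=\mathbf 1_i$. The difference is the sum of the outflow errors multiplied by $h^r_{j_r}-h^r_{i_r}$ and the load errors multiplied by $h^r_{j_r}$. Apply Lemma 3.1. □

### 3.2 Application to the pooling problem

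The piecewise linear relaxation with $n$ pieces selects, for each $p_{lkt}$, one of $n$ equal subintervals of $[0,1]$. It replaces each product in (2) and (4) by a variable lying between the envelopes of McCormick (1976) on that subinterval. In particular, the relaxed concentrations of all streams leaving a pool in one period, including its closing inventory, lie in a common interval of length $1/n$.

**Proposition 3.2** *Suppose that (3) forces every positive flow out of a pool to be at least $\ell$. For every $T$, any solution of the relaxation with $n$ pieces gives a volume-exact schedule in which every blend is within $(2|L|u/\ell+2)/n$ of its required concentration range.*

*Proof* Follow the relaxed contents along the pool sequence. Suppose an outflow moves material of relaxed concentration $p'$ and leaves material of average relaxed concentration $p''$. Its error is $(p'-p'')y_r\bar y_r/(y_r+\bar y_r)$, and $|p'-p''|\le1/n$. Proposition 3.1 applies with $\kappa=1/n$ and $W=|L|u$. Each stream leaving a pool differs from the relaxed average of that pool by at most a further $1/n$. □

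## 4 Variable discretizations

### 4.1 Overview

Restricting concentrations or proportions to a grid cannot work uniformly in the horizon.

*Example 4.1* A pool starts with one unit of concentration 1. Its bounds require it to receive one unit of concentration 0 in odd periods and to send one unit in even periods, with closing inventories 2 and 1 respectively. Let $u=2$ and let $T$ be even. In any $\frac14$-feasible schedule, each odd period multiplies the concentration by a factor in $(0,3/4]$. The concentration thus takes $T/2$ distinct positive values, and a uniform grid needs at least $(4/3)^{T/2}$ intervals. The same numbers are the proportions of the initial material in the pool.

Flows behave differently.

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, let*

$$n\ge C\,w^4\varepsilon^{-2}\log(2w|K_0|/\varepsilon)\tag{7}$$

*be an integer, and suppose that the initial inventories are multiples of $\delta=u/n$. For every $T$ and every feasible schedule $(x,\zeta)$, there is an $\varepsilon$-feasible schedule $(X,\zeta)$ whose volumes are multiples of $\delta$ and satisfy $\|X-x\|_\infty\le\varepsilon u$. Zero volumes remain zero, and supplies that are multiples of $\delta$ are unchanged.*

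With $n$ of the order given by (7), a binary expansion needs $O(\log(w/\varepsilon)+\log\log 2|K_0|)$ binary variables per volume, whatever the horizon.

We prove the theorem for transfer sequences. A *$\delta$-rounding* of a sequence is a transfer sequence with the same sources, destinations and load concentrations, whose amounts are multiples of $\delta$, and which has three further properties:

- void steps remain void;
- empty tanks remain empty;
- loads that are multiples of $\delta$ are unchanged.

Its contents $V_{ik}^r$ are computed from its own fractions. Its *error* is the maximum of $|V_{ik}^r-v_{ik}^r|$ over all $i$, $r$ and $k\in K_0$.

**Theorem 4.2** *There is an absolute constant $C_0$ with the following property. Let $0<\alpha\le1$ and let $n\ge C_0w^4\alpha^{-2}\log(2w|K_0|/\alpha)$ be an integer. Every transfer sequence on $w$ tanks, none of which ever holds more than $u$, has a $(u/n)$-rounding of error at most $\alpha u$.*

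Theorem 4.1 follows from Observation 2.1 with $\alpha=\varepsilon/4$.

*Remark 4.1* The exponent of $\alpha$ is best possible, already for $w=u=1$. Let $H$ be a Hadamard matrix of order $m\in[2n,4n)$. Make $m$ loads of size $1/m$ with $\lambda_{rk}=(1+H_{rk})/2$. Consider a $(1/n)$-rounding with amounts $Y_r$ and $\sum_rY_r\ge1/2$. Each positive $Y_r$ satisfies $Y_r-1/m\ge Y_r/2$, so $\sum_r(Y_r-1/m)^2\ge1/(8n)$. By orthogonality, $|\sum_rH_{rk}(Y_r-1/m)|\ge(8n)^{-1/2}$ for some $k$. This sum is twice the error in specification $k$ minus the error in volume. Hence every rounding has error at least $\frac13(8n)^{-1/2}$.

The integrality of network flows does not give Theorem 4.2. It would round each material separately, whereas a tank can only send a mixture. Independent randomized rounding respects mixing, but in a long sequence it may eventually make a large error. We therefore condition the random process repeatedly, and we must show that the resulting bias does not accumulate. The bias disappears where tanks exchange material often. Where they do not, the network splits into smaller ones, which permits an induction.

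We borrow randomized rounding from Raghavan and Thompson (1987). The nested decomposition of a long sequence is in the spirit of Simon (1990), and the refinement through successive scales is in the spirit of Leighton et al. (1994).

### 4.2 Randomized execution

Take the mesh as the unit of volume. A *state* $V$ consists of integer volumes $V_{i0}\ge0$ and contents $0\le V_{ik}\le V_{i0}$. A *random step* acts on a state as follows.

- At an outflow, each unit in tank $i_r$ moves independently with probability $\varphi_r$. It carries the content $V_{i_rk}/V_{i_r0}$ of each specification $k$.
- At a load, the amount is $\lfloor y_r\rfloor$ or $\lceil y_r\rceil$, with mean $y_r$.
- A void step does nothing.

Every possible outcome of the random steps, started from empty tanks, is a 1-rounding.

An *execution* on $[a,b]$ from a state $V^a$ is a probability distribution over possible outcomes of the steps $a+1,\dots,b$. We allow it to abort. For $\theta\in[-\frac12,\frac12]^w$ put $\Pi_\theta(V)=\prod_i(1+\theta_i)^{V_i}$. Propagate $\theta^b=\theta$ backwards as in §2.2. The execution has *defect* $\eta$ if, for all $k\in K_0$ and all such $\theta$,

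$$\mathbb E\big[\Pi_\theta(V_k^b);\ \text{no abort}\big]\le e^{\eta}\;\Pi_{\theta^a}(V_k^a)\,\exp\Lambda_k^{a,b}(\theta).\tag{8}$$

**Lemma 4.1**

1. *A random step has defect 0.*
2. *Defects add under concatenation, provided the second execution has the stated defect from every state at which it is started.*
3. *If the probability of an abort is at most $\pi\le1/2$, then conditioning on no abort adds at most $2\pi$ to the defect.*
4. *Suppose the defect is at most 1. Let $\mu=\Psi_k^{a,b}(V_k^a)$ satisfy $\|\mu\|_1\le2W$, and let $0<\beta\le4W$. Then*

$$\Pr\big[\text{no abort and }\|V_k^b-\mu\|_1>\beta\big]\le3\cdot2^w\exp\big(-\beta^2/(32W)\big).$$

*Proof* At an outflow, a unit carrying the content $p\in[0,1]$ contributes the expected factor

$$(1-\varphi_r)(1+\theta^r_{i_r})^p+\varphi_r(1+\theta^r_{j_r})^p\le(1+\theta^{r-1}_{i_r})^p,$$

by concavity. The amount $Y$ of a load is a sum of independent 0/1 variables with total mean $y_r$. Hence $\mathbb E(1+\theta)^{\lambda Y}\le\mathbb E(1+\lambda\theta)^Y\le e^{\lambda\theta y_r}$. This proves part 1. Part 2 follows by conditioning on the intermediate state, and part 3 from $(1-\pi)^{-1}\le e^{2\pi}$.

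For part 4, take $\theta=\tau\sigma$ with $\tau=\beta/(8W)$ and $\sigma\in\{\pm1\}^w$. By (6), the right side of (8) is at most $3e^{\tau\langle\sigma,\mu\rangle}$. Suppose that $D:=\|V_k^b-\mu\|_1=\langle\sigma,V_k^b-\mu\rangle>\beta$. Since $\ln(1+\tau\sigma_i)\ge\tau\sigma_i-\tau^2$ and $\|V_k^b\|_1\le2W+D$,

$$\ln\Pi_\theta(V_k^b)-\tau\langle\sigma,\mu\rangle\ge\tau D-\tau^2(2W+D)\ge\tau\beta/2-2W\tau^2=\beta^2/(32W).$$

Apply Markov's inequality and sum over $\sigma$. □

### 4.3 Doubling the mesh

**Proposition 4.1** *Consider a transfer sequence whose amounts are multiples of $1/2$ and whose total volume never exceeds the integer $W\ge1$. Suppose that*

$$B:=200\,w^{3/2}\sqrt{W\log(2wW|K_0|)}\le W.$$

*Then the sequence has a 1-rounding of error at most $B$.*

The proof occupies this subsection. Define

$$q=\lceil30w\log(2wW)\rceil,\qquad\gamma=2^{-q},\qquad R=20W^2q,$$

$$\beta=\sqrt{32W(q+\ln|K_0|)},\qquad\Delta=3\beta,$$

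$$\pi=3R2^w\gamma,\qquad\xi=4\pi+7\gamma W,\qquad Q=2R(w+1).$$

These parameters satisfy

$$(w+1)\Delta\le B\le W,\qquad\xi Q^w\le1.\tag{9}$$

The first relation follows from $q+\ln|K_0|\le31w\log(2wW|K_0|)$. For the second, put $\chi=2wW\ge2$. Then $q\le31w\chi$, so $13Rw\le2015\chi^3\le\chi^{14}$. Since $\xi\le13R2^w\gamma$ and $Q\le4Rw$, we get $\xi Q^w\le(13Rw)^{2w}\gamma\le\chi^{28w}\gamma\le1$.

Let $\eta_1=0$ and $\eta_d=Q\eta_{d-1}+\xi$. Then $\eta_d\le\xi Q^{d-1}\le1$ for $d\le w+1$.

*Blocks.* Form a graph whose vertices on *level* $r$ are $(0,r)$ and the pairs $(i,r)$ with $v_{i0}^r>0$. Join $(i,r-1)$ to $(i,r)$ whenever both are vertices. Join $(i_r,r-1)$ to $(j_r,r)$ whenever $y_r>0$. Every vertex has a neighbor on each adjacent level.

A *block* on $[a,b]$ is a nonempty union of connected components of the subgraph induced by the levels $a,\dots,b$. Its *width* is its largest number of vertices on one level. It is *open* if it contains the vertices $(0,r)$, and *closed* otherwise. Every component meets every level. So the components of a disconnected block have smaller width than the block, and there are at most $w+1$ of them.

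No material passes between a block and its complement. We may therefore regard a block as a piece of a transfer sequence, with the other tanks empty and the other steps void. States, executions, the maps $\Psi$ and the vectors $\theta^r$ are henceforth restricted to the block in question. If the components of a block are executed independently, their defects add, because both sides of (8) factor.

Let $\operatorname{osc}(\theta^r)$ be the largest minus the smallest value of $\theta^r$ on the vertices of the block on level $r$. In an open block this includes the value 0 at $(0,r)$. Each value on level $r-1$ is a convex combination of values on level $r$, so the range of values can only shrink as $r$ decreases.

**Lemma 4.2** *If a block on $[a,b]$ can be cut into $R$ consecutive intervals on each of which it is connected, then $\operatorname{osc}(\theta^a)\le\gamma\operatorname{osc}(\theta^b)$ for every real vector $\theta^b$.*

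*Proof* It suffices to show that $20W^2$ such intervals halve the oscillation. Let $\omega$ be the oscillation at their right end, and $\omega'$ that at their left end.

At the right end, write $\theta$ as a constant plus $h-h'$, where $h,h'\ge\mathbf 0$ and $\max h+\max h'=\omega$. In a closed block, take the constant to be $\min\theta$; constants are preserved by backward propagation there. In an open block, take the constant to be 0 and use the positive and negative parts of $\theta$.

Now sum the absolute differences of $\theta$ along all edges in these intervals. An outflow with $\bar y_r>0$ contributes $|\theta^r_{i_r}-\theta^r_{j_r}|$, a load contributes $|\theta^r_{j_r}|$, and other steps contribute nothing. Positive amounts and volumes are at least $1/2$. By Lemma 3.1, applied to $h$ and $h'$, the sum is at most $8W^2\omega+2W\omega\le10W^2\omega$.

On the other hand, each connected interval contributes at least the oscillation on its first level, which is at least $\omega'$. Hence $20W^2\omega'\le10W^2\omega$. □

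**Lemma 4.3** *Let $1\le d\le w+1$. Take a block on $[a,b]$ of width at most $d$, and a state $V^a$ on it with $\|V_0^a-v_0^a\|_1\le W-d\Delta$. There is an execution from $V^a$ that never aborts, has defect $\eta_d$, and always satisfies*

$$\|V_k^r-\Psi_k^{a,r}(V_k^a)\|_\infty\le d\Delta\qquad\forall r\in[a,b],\ k\in K_0.\tag{10}$$

*Proof* We use induction on $d$. A block of width 1 is the outside alone, or a single parcel that always moves whole. The random steps are then deterministic and agree with $\Psi$. Let $d\ge2$.

*Rounds.* Cut $[a,b]$ into rounds from left to right. A round starting at level $r$ ends at the first level $r'>r$ such that the block restricted to $[r,r']$ is connected, or at $b$ if there is none. Unless $r'=r+1$, the restriction to $[r,r'-1]$ is disconnected, and its components have width at most $d-1$.

To execute a round, execute these components independently by the induction hypothesis, and then perform step $r'$ as a random step. This has defect $(w+1)\eta_{d-1}$. It is permitted whenever

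$$\|V_0^r-v_0^r\|_1\le W-(d-1)\Delta.\tag{11}$$

*Epochs.* Group the rounds into epochs of $R$ rounds, the last epoch possibly shorter. Lemma 4.2 applies to every epoch except possibly the last. To execute an epoch starting at level $r_0$, execute its rounds in turn. Abort if, at the end $r$ of some round,

$$\|V_k^r-\Psi_k^{r_0,r}(V_k^{r_0})\|_1>\beta\quad\text{for some }k\in K_0.$$

Then condition this one epoch on no abort, and continue with the next epoch.

*The construction is well defined.* Let $D^r=\max_k\|V_k^r-\Psi_k^{a,r}(V_k^a)\|_1$. We claim that $D^{r_0}\le2\beta$ at the start of every epoch. This is true for the first epoch; assume it for the epoch starting at $r_0$.

Since $\Psi$ is nonexpansive, $D^r\le3\beta=\Delta$ at each round boundary of the epoch reached without an abort. Since $\Psi_0^{a,r}(v_0^a)=v_0^r$, this gives (11), so every round that is started can be executed. Moreover,

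$$\|\Psi_k^{r_0,r}(V_k^{r_0})\|_1\le\|\Psi_0^{r_0,r}(V_0^{r_0})\|_1\le\|v_0^r\|_1+\|V_0^{r_0}-v_0^{r_0}\|_1\le2W.$$

Up to the end of any of its rounds, the unconditioned epoch has defect $R(w+1)\eta_{d-1}\le1$. By Lemma 4.1(4), it aborts with probability at most

$$R|K_0|\cdot3\cdot2^we^{-q}/|K_0|\le\pi\le\tfrac14.$$

The conditioned epoch therefore exists and has defect $\eta':=R(w+1)\eta_{d-1}+2\pi$.

Suppose that another epoch follows, starting at $r_1$. Let $M$ be the linear part of $\Psi_k^{r_0,r_1}$, and put $z=V_k^{r_0}-\Psi_k^{a,r_0}(V_k^a)$. For a sign vector $\sigma$, Lemma 4.2 gives $\operatorname{osc}(M^\top\sigma)\le2\gamma$. In an open block this means $\|M^\top\sigma\|_\infty\le2\gamma$. In a closed block the entries of $z$ sum to zero, because both the execution and $\Psi$ conserve total content. In either case

$$\|Mz\|_1=\max_\sigma\langle M^\top\sigma,z\rangle\le2\gamma\|z\|_1\le\beta.$$

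The epoch itself adds at most $\beta$. Hence $D^{r_1}\le2\beta$, which proves the claim.

*The bound (10).* At round boundaries the deviation is at most $\Delta$. Inside a round, the deviation inherited from its start remains at most $\Delta$, and the induction hypothesis adds at most $(d-1)\Delta$ in each coordinate.

*The defect.* If there are at most two epochs, the defect is $2\eta'\le\eta_d$. Otherwise let $r_0$ be the start of the last epoch but one. From any state reached at $r_0$, the last two epochs have defect $2\eta'$. Since $2\eta'+7\gamma W=\eta_d$, it suffices to prove that every outcome satisfies

$$\Pi_{\theta^{r_0}}(V_k^{r_0})\le e^{7\gamma W}\,\Pi_{\theta^a}(V_k^a)\,\exp\Lambda_k^{a,r_0}(\theta^{r_0}).\tag{12}$$

By Lemma 4.2, $\operatorname{osc}(\theta^{r_0})\le\gamma$. So all values of $\theta^r$ on the block, for $r\le r_0$, lie in one subinterval of $[-\frac12,\frac12]$ of length at most $\gamma$. Also $\|V_k^a\|_1$ and $\|V_k^{r_0}\|_1$ are at most $2W$.

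In a closed block these two norms are equal and there are no loads. The ratio of the two products in (12) is then at most $(1+2\gamma)^{2W}\le e^{4\gamma W}$.

In an open block all these values lie in $[-\gamma,\gamma]$. Hence $\Pi_{\theta^{r_0}}(V_k^{r_0})\le e^{2\gamma W}$ and $\Pi_{\theta^a}(V_k^a)\ge e^{-4\gamma W}$. The second inequality of Lemma 3.1, with $h^{r_0}=|\theta^{r_0}|$, gives $|\Lambda_k^{a,r_0}(\theta^{r_0})|\le\gamma W$. This proves (12). □

*Proof of Proposition 4.1* Apply Lemma 4.3 to the whole graph, with $d=w+1$ and the empty initial state. This is permitted by (9). Any outcome is a 1-rounding of error at most $(w+1)\Delta\le B$. □

### 4.4 Proof of Theorem 4.2

Put $n_i=2^in$. We first round to a very fine mesh $u/n_m$, and then double the mesh $m$ times.

For the first stage, use unconditioned random steps with unit $u/n_m$. Apply Lemma 4.1(4) with $W=wn_m$ and $\beta=W^{2/3}$ to each step and each $k$. The number of steps is fixed, so for large $m$ there is an outcome with error at most $W^{2/3}$ units. For large $m$ this is at most $\alpha u/2$.

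Now suppose we have a $(u/n_{i+1})$-rounding in which no tank exceeds $2u$. Apply Proposition 4.1 to it, with unit $u/n_i$ and $W=2wn_i$. In the original units, the additional error is at most

$$E_i=200\sqrt2\;w^2u\,\sqrt{\frac{i+\log(4w^2n|K_0|)}{2^i\,n}}.$$

Summing over all $i\ge0$ gives

$$\sum_iE_i=O\Big(w^2u\sqrt{\log(4w^2n|K_0|)/n}\Big).$$

This is at most $\alpha u/2$ when $C_0$ is large enough. In particular $E_i\le u$, which gives the hypothesis $B\le W$ of Proposition 4.1. The accumulated error never exceeds $\alpha u\le u$, so no tank exceeds $2u$ at any stage. The three properties of a rounding pass from each stage to the next, and the last stage has mesh $u/n$. □

### 4.5 Exact volumes

The tolerance on volumes in Theorem 4.1 cannot be dropped in general.

*Example 4.2* Pool 1 holds one unit of concentration 0, and pool 2 is empty. In the first period, pool 2 may take any amount $\tau\in[0,1]$ from an input of concentration 1. Then the following four unit transfers are prescribed and repeated $m$ times: pool 1 to pool 2, pool 2 to pool 1, input to pool 2, and pool 2 to a waste output. The final concentration of pool 1 is

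$$1-\frac1{1+\tau}\Big(1-\frac{\tau}{(1+\tau)^2}\Big)^{m-1}.$$

For $\tau=1/m$ this tends to $1-1/e$. For $\tau=0$ it is 0, and for $\tau\ge\delta$ it tends uniformly to 1. A final delivery from pool 1 with range $[1/2,3/4]$ is thus feasible for large $m$. Every volume-exact schedule on a fixed grid misses that range by at least $1/4-o(1)$.

The obstacle is the small residue in pool 2. We call an instance *$\ell$-semicontinuous* if, in every mode, each flow and each pool inventory has upper bound zero or lower bound at least $\ell$.

**Proposition 4.2** *Suppose that the instance is $\ell$-semicontinuous, and that $u$, all volume bounds and the initial inventories are multiples of $\delta\le\ell/2$. For every feasible schedule there is a volume-exact schedule with the same modes and no greater cost, whose volumes are multiples of $\delta$, and in which every blend is within $8(\delta/\ell)(|L|u/\ell+1)$ of its required range.*

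*Proof* For fixed modes, (1) and (3) describe a network flow polytope. Restrict each volume further to lie between the multiples of $\delta$ adjacent to its value in $x$. By total unimodularity, the resulting polytope has a point $X$ on the grid with no greater cost. Put $\rho=\delta/\ell$. Every flow and pool inventory has been multiplied by a factor in $[1-\rho,1+\rho]$.

Regard the true contents under $X$ as an erroneous computation along the pool sequence of $x$. At an outflow, let $Y$ and $\bar Y$ be the new amounts moved and left. The error is at most

$$|Y-\varphi_r(Y+\bar Y)|=\frac{|Y\bar y_r-\bar Yy_r|}{y_r+\bar y_r}\le\frac{2\rho\,y_r\bar y_r}{y_r+\bar y_r}.$$

At a load it is at most $\rho y_r$. By Proposition 3.1, each content changes by at most $\vartheta=2\rho(2|L|u/\ell+1)$ times the old volume of its pool. Since $\rho\le1/2$, each concentration changes by at most $2(\vartheta+\rho)$. The change in the flows entering an output contributes at most a further $2\rho$ to the violation of its range. The total is $2\vartheta+4\rho$, as claimed. □

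## 5 Linear programs of linear size

On a grid the volumes take finitely many values, but the concentrations do not. We replace the contents by integer estimates that are conserved in every transfer, and use Proposition 3.1 to keep these estimates accurate for all time.

**Theorem 5.1** *Let $0<\varepsilon\le1$, let $n$ satisfy (7) for $\varepsilon/3$, and suppose that the initial inventories are multiples of $u/n$. Put $\nu=\lceil12(2n|L|+1)/\varepsilon\rceil$. There is a shortest path LP with at most*

$$T\,|Z|^2\,(2n\nu+1)^{|A|+2|N|+|L||K|}$$

*arcs leading between periods that has the following properties.*

1. *Every vertex of the LP encodes an $\varepsilon$-feasible schedule of the same cost.*
2. *If the instance is feasible, then so is the LP, and its value is at most $z_T^*+\varepsilon u\sum_t\|c_t\|_1$.*

*Suppose instead of (7) that the hypotheses of Proposition 4.2 hold for $\delta=u/n$, and that the bound in that proposition is at most $\varepsilon/3$. Then the LP can be chosen so that its schedules are also volume-exact and its value is at most $z_T^*$.*

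*Proof* Measure volumes in units of $u/n$. Consider any schedule on the grid with $f_{it}\le2n$. Along its pool sequence, keep an integer $E_{lk}$ that estimates $\nu$ times the content of specification $k$ in pool $l$.

- A load of $Y$ units with concentration $\lambda$ adds $\lfloor\nu\lambda Y\rfloor$.
- An outflow that moves $Y$ units and leaves $\bar Y$ moves $\lfloor E_{lk}Y/(Y+\bar Y)\rfloor$.

These rules keep $E_{lk}$ between 0 and $\nu$ times the volume of the pool. An outflow with $\bar Y=0$ makes no error. Any other outflow has $Y+\bar Y\ge2$ and $Y\bar Y/(Y+\bar Y)\ge1/2$. So Proposition 3.1 applies to $E_{lk}/\nu$ with $\kappa=2/\nu$, $\ell=2$ and $W=2n|L|$. At all times, the estimated concentrations are within $2(W+1)/\nu\le\varepsilon/6$ of the true ones. Using them in (4) changes each slack by at most $\varepsilon u/3$, in the original units.

Build a layered graph in which a node of layer $t$ records $\zeta_t$, the inventories $s_t$ and the estimates $E$. Layer 0 has the single node given by the initial data. An arc into layer $t$ chooses a permitted mode $\zeta_t$ and a grid vector $x_t$ such that:

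- (1) holds, and volumes with upper bound zero are zero;
- (3) holds within $\varepsilon u/3$;
- (4), evaluated with the estimated concentrations, holds within $2\varepsilon u/3$.

The rules above determine the head of the arc. Its cost is the cost of that period. Counting inventories, estimates, flows, supplies and sales gives the stated number of arcs.

The LP sends one unit of flow from layer 0 to layer $T$, so its vertices are paths. Every path is an $\varepsilon$-feasible schedule, and every $(\varepsilon/3)$-feasible schedule on the grid is a path. Theorem 4.1 now gives part 2. For the last statement, require (3) exactly and use Proposition 4.2. □

For a fixed network, set of specifications, set of modes and mesh, and a fixed tolerance, the LP is solved in $O(T)$ arithmetic operations. If the data do not depend on time, all layers have the same arcs. This gives a counterpart to Theorem 2.1.

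**Corollary 5.1** *Suppose that the data are rational and independent of time, and let $0<\varepsilon\le1$ be rational.*

1. *There is an algorithm that, given a set of modes, answers yes if a feasible schedule of some length uses one of them, and answers no if no $\varepsilon$-feasible schedule of any length does.*
2. *If the instance is feasible for every $T$, one can compute an infinite $\varepsilon$-feasible schedule with eventually periodic volumes and modes, whose average cost per period is at most $\liminf_T z_T^*/T+\varepsilon u\|c\|_1$.*

*Proof* Choose $n$ as in Theorem 5.1 with the initial inventories on the grid, and identify the layers to obtain one finite graph. Part 1 is a reachability question in this graph. For part 2, the graph has walks of every length from the initial node. Go to a reachable cycle of minimum mean cost and repeat it. Its mean cost is at most the lower limit of the cost per period of the shortest walks of length $T$, and Theorem 5.1(2) bounds those. □

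## 6 Conclusions

We have shown that the horizon of a time-indexed pooling problem need not affect the resolution of its flow discretization, once a tolerance is allowed on volumes and specifications. The same is false for concentrations and proportions, which is consistent with the computational experience of Gupte et al. (2017). When flows and pool inventories are semicontinuous, the volume constraints can be kept exact. Piecewise linear relaxations are uniformly accurate as soon as the flows out of pools are semicontinuous. For a fixed plant, a tolerance turns a problem that is undecidable over free horizons into a shortest path problem.

The LP of §5 is exponential in the size of the plant, and our constants are far too large to guide the choice of a mesh in practice. We have made no computational tests. We do not know whether the factor $w^4$ in (7) can be replaced by a power of $\log w$, or whether the factor $\varepsilon^{-2}$ can be reduced to $\varepsilon^{-1}$ for a fixed number of specifications.
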